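\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Infinite sums of geometric terms as invariant measures of random walks with boundary layers in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which step distributions allow a random walk in the $d$-dimensional orthant to have an invariant measure that is an infinite sum of geometric terms in the interior. Jumps are bounded, and the transition probabilities may be modified in boundary layers of finite width. The steps are assumed to span the space, to move each coordinate both ways, and to have non-zero drift in each coordinate. For $d=2$ the steps must lie in a half-plane, as Chen, Boucherie and Goseling found for nearest-neighbour walks. We show that for $d\ge3$ no such obstruction exists: whenever one summable geometric term satisfies the interior balance equations, some boundary behaviour produces an infinite sum, even one with only positive coefficients. We also show, in every dimension and for walks with irreducible induced chains, that an invariant measure given by one positive mixture of geometric terms on the whole state space is a product form.
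\end{abstract}

\section{Introduction}\label{sec:intro}

Systems of interacting queues lead to random walks in the orthant $\N^d$, and few of these have an invariant measure that can be written down. Beyond product forms, a principal source of explicit solutions is the series
\begin{equation}\label{eq:sum}
m(n)=\sum_{z\in\Gamma}\alpha(z)z^n,\qquad z^n=z_1^{n_1}\cdots z_d^{n_d},\qquad \Gamma\subset(0,1)^d .
\end{equation}
The compensation approach of Adan, Wessels and Zijm~\cite{AWZ} produces such series for nearest-neighbour walks in the quarter-plane that have no interior steps to the north, northeast or east.

Chen, Boucherie and Goseling~\cite{CBG} showed that this restriction belongs to the form~\eqref{eq:sum} and not just to the method. For their class of quarter-plane walks, an infinite $\Gamma$ forces four things. Each term solves the interior balance equations. The terms form finitely many chains in which neighbours share a coordinate. The three steps above are absent. Some coefficient is negative. In higher dimensions, Van Houtum et al.~\cite{HAWZ} found that the compensation procedure needs the same three steps to be absent in every coordinate plane. This suggests that infinite sums are confined to a small class of step distributions in every dimension.

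We determine what the form~\eqref{eq:sum} requires of the interior steps when the boundary behaviour is free. Our walks have bounded jumps and boundary layers of any finite width. Their interior steps span $\R^d$ and move every coordinate both up and down. The results are as follows.
\begin{enumerate}
\item Let $d\ge3$ and let no component of the drift be zero. Some boundary behaviour makes the invariant measure an infinite sum in the interior if and only if some component of the drift is negative (Theorem~\ref{thm:main}). This is also the condition for a single geometric term to exist. The coefficients can all be positive, and all but $d$ of the terms can be chosen so that no two share a coordinate. Mixtures over a Cantor set or over an arc occur as well (Theorem~\ref{thm:construction}).
\item The dimension three is the least possible. For $d=2$, with both drift components non-zero, an infinite sum in the interior forces all steps into a half-plane $a_1s_1+a_2s_2\le0$ with $a_1,a_2>0$ (Theorem~\ref{thm:plane}).
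\item Let $d$ be arbitrary and let the induced chains on the faces be irreducible. If one positive mixture of geometric terms gives the invariant measure at all states, then it consists of one term (Theorem~\ref{thm:positive}). This extends the theorems on negative coefficients in~\cite{CBG,CBGfinite} to all dimensions and all bounded jumps.
\end{enumerate}
The walks in the first result have wide boundary layers with long jumps in them, even if the interior steps go to nearest neighbours. Their invariant measure is a sum of geometric terms on each part of the boundary too, but with other terms than in the interior.

The construction does not use compensation. A face of $\N^d$ has at least two free coordinates when $d\ge3$, which is enough room to compute the moments of an infinite family of terms by linear recursions. The boundary layers perform this computation and feed the result to the interior. The recursions must be stable, so the terms must lie on an algebraic curve whose coordinate projections avoid the unit torus. We show that such a curve exists for every step distribution in the first result.

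Choosing the boundary transitions to fit a prescribed measure goes back to Bayer and Boucherie~\cite{BB} for product forms and to~\cite{CBGbounds} for finite sums; see also~\cite{AD}. Gamarnik~\cite{Gam} used homogeneous walks to carry out computations, in order to prove undecidability. Simulating a signed linear system by a Markov chain is an old idea~\cite{FL,Tur}, and so is the recursion for the moments of a self-similar measure~\cite{BD}. The proof of the third result uses induced chains~\cite{FMM} and exponentially tilted local walks, as in large deviations theory~\cite{IR}. That result contrasts with certain particle systems with unbounded jumps, whose invariant measures are continuous positive mixtures of geometric terms~\cite{CFGGT}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:curves} constructs the curves. Section~\ref{sec:construction} builds the random walks and proves the first result. The two necessary conditions are proved in Section~\ref{sec:constraints}. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

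\section{Model}\label{sec:model}

Write $e_1,\dots,e_d$ for the unit vectors and $\one$ for their sum. Inequalities between vectors are coordinatewise, and $n\wedge L=(\min(n_j,L))_j$.

\begin{definition}[Homogeneity]
A function on $\N^k$ is homogeneous if, for some $L$, it depends on $n$ only through $n\wedge L$. The sets on which $n\wedge L$ is constant are the cells. The coordinates that are unbounded on a cell are its free coordinates. For a finite set $\Lambda$ of labels, a matrix $A$ on $\Lambda\times\N^k$ is homogeneous if the entries $A((\lambda,n),(\lambda',n+s))$ are homogeneous functions of $n$ that vanish for all but finitely many $s$.
\end{definition}

The threshold $L$ may always be enlarged. A \emph{random walk} is a Markov chain on $\N^d$ with a homogeneous transition matrix. Its \emph{interior} is the cell $\{n\ge L\one\}$. There it moves from $n$ to $n+s$ with a probability $p_s$. We call $p$ the \emph{interior law}, the vectors $s$ with $p_s>0$ the \emph{steps}, and $M=\sum_sp_ss$ the \emph{drift}.

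For a proper subset $J$ of $\{1,\dots,d\}$, the \emph{local walk} on $\N^J\times\mathbb{Z}^{J^c}$ moves as the random walk does when all coordinates outside $J$ are large. Its coordinates in $J$ form a Markov chain on $\N^J$, the \emph{induced chain}.

\medskip
\noindent\emph{Assumptions:}
\begin{enumerate}
\item The steps span $\R^d$. Every coordinate is increased by some step and decreased by some step.
\item Random walks are irreducible, aperiodic and positive recurrent. The finite invariant measure, unique up to a factor, is denoted by $m$.
\end{enumerate}
Both assumptions are in force throughout. The second will be verified for the walks that we construct.

\begin{definition}[Sum of geometric terms]
Let $U=(0,1)^d$. A measure is a sum of geometric terms on $C\subset\N^d$ if~\eqref{eq:sum} holds for $n\in C$, with $\Gamma\subset U$ countable, $\alpha(z)\in\R\setminus\{0\}$ and $\sum_{n\in C}\sum_{z\in\Gamma}|\alpha(z)|z^n<\infty$. The sum is infinite if $\Gamma$ is.
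\end{definition}

The measure $z^n$ satisfies the interior balance equations exactly when $P(z)=1$, where
\[
P(z)=\sum_sp_sz^{-s}.
\]
Let $Q^+=\{z\in(0,\infty)^d:P(z)=1\}$ and $Q^+_U=Q^+\cap U$. A point of $Q^+_U$ is \emph{regular} if no first partial derivative of $P$ vanishes there. By Assumption~1, the function $E(u)=P(e^{u_1},\dots,e^{u_d})$ is strictly convex and tends to infinity at both ends of every line parallel to an axis. Moreover $E(0)=1$ and $\nabla E(0)=-M$.

A finite signed measure on $[0,1]^k$ whose moments all vanish is zero, by the Weierstrass theorem. We refer to this as \emph{uniqueness of moments}. It is also the basic tool of~\cite{CBG}, and it shows that a representation~\eqref{eq:sum} in the interior is unique.

\begin{lemma}\label{lem:onQ}
If $m$ is a sum of geometric terms in the interior, then $\Gamma\subset Q^+_U$. The set $Q^+_U$ is non-empty if and only if $M_j<0$ for some $j$, and its regular points are then dense in it.
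\end{lemma}

\begin{proof}
The balance equations give $\sum_z\alpha(z)(1-P(z))z^n=0$ whenever all $n_j$ are large. Uniqueness of moments yields $P=1$ on $\Gamma$.

If $u<0$ and $E(u)=1$, then strict convexity gives $M\cdot u>0$, so some $M_j<0$. Conversely, if $M_j<0$, then $E(u)<1$ for some small $u<0$ with direction close to $-e_j$. Lowering one coordinate of $u$ until $E=1$ gives a point of $Q^+_U$. In this case $\{E=1\}$ is a smooth hypersurface. An open piece of it on which $\partial_kE=0$ would contain a segment parallel to $e_k$, against strict convexity. So the regular points are dense.
\end{proof}

\section{Algebraic curves in $Q^+$}\label{sec:curves}

The terms of our sums will lie on arcs of the following kind. The unit torus is the set of complex points with all $|z_j|=1$.

\begin{definition}[Admissible arc]\label{def:arc}
A real analytic arc $x\mapsto z(x)\in Q^+_U$, defined near $x=0$, is admissible if the following conditions hold.
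\begin{enumerate}
\item[(a)] For each $j$ we have $z_j'(0)\ne0$, and there is a real polynomial in $(x,z_j)$ that vanishes on the arc and whose $z_j$-derivative at $(0,z_j(0))$ is non-zero.
\item[(b)] For each $i$ there is a real Laurent polynomial $D_i(z)$, not involving $z_i$, that vanishes on the arc and has no zero on the unit torus.
\end{enumerate}
\end{definition}

For $d=2$ there are no admissible arcs, since (b) would make both coordinates constant.

\begin{lemma}\label{lem:arc}
Let $d\ge3$, $M_1<0$ and $M_2\ne0$. For every regular $z^*\in Q^+_U$ there is an admissible arc with $z(0)=z^*$.
\end{lemma}

\begin{proof}
By the conditions on the drift we can choose $r_1\in(z_1^*,1)$ and $r_2>z_2^*$, $r_2\ne1$, such that $P(r_1,1,\dots,1)<1$ and $P(1,r_2,1,\dots,1)<1$. Since $|P(z)|\le P(|z_1|,\dots,|z_d|)$, we have for $i=1,2$ that
\begin{equation}\label{eq:gap}
P(z)\ne1\quad\text{if $|z_i|$ is close to $r_i$ and $|z_j|=1$ for all $j\ne i$.}
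\end{equation}
For a large integer $N$ put
\[
\varphi(\zeta)=\frac{\zeta^N}{\zeta^N+r_1^N},\qquad
R(\zeta)=z_2^*+(r_2-z_2^*)\bigl(\varphi(\zeta)-\varphi(z_1^*)\bigr).
\]
As $N\to\infty$, the function $R$ tends to $r_2$ uniformly on the unit circle, and the positive number $R'(z_1^*)$ tends to $0$.

Set $z_1=z_1^*+x$, $z_2=R(z_1)$, and $z_j=z_j^*+\gamma x$ for $j\ge4$, with $\gamma>0$ small. Determine $z_3$ from $P(z)=1$ by the implicit function theorem. Since $\partial_1P(z^*)\ne0$, we have $z_3'(0)\ne0$ for large $N$ and small $\gamma$. Clearing denominators in these equations gives (a).

For $i\ge3$ take $D_i=(z_1^N+r_1^N)(z_2-R(z_1))$. It has no zero on the torus because $r_1,r_2\ne1$.

For $D_2$ take $1-P(z_1,R(z_1),z_3,\dots,z_d)$, multiplied by powers of the numerator and denominator of $R$. It has no zero on the torus by~\eqref{eq:gap}.

For $D_1$, write the equation $z_2=R(z_1)$ as
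\begin{equation}\label{eq:inverse}
z_1^N=r_1^N\frac{\psi(z_2)}{1-\psi(z_2)},\qquad
\psi(z_2)=\varphi(z_1^*)+\frac{z_2-z_2^*}{r_2-z_2^*}.
\end{equation}
On $|z_2|=1$ the quotient $\psi/(1-\psi)$ tends uniformly to $(z_2-z_2^*)/(r_2-z_2)$, which is finite and non-zero. So the moduli of all $N$ solutions $z_1$ tend uniformly to $r_1$. The product
\[
\prod_{\omega^N=1}\bigl(1-P(\omega z_1,z_2,\dots,z_d)\bigr)
\]
is a real Laurent polynomial in $z_1^N,z_2,\dots,z_d$. Substitute~\eqref{eq:inverse} and multiply by a power of $\psi(1-\psi)$ to obtain $D_1$. It vanishes on the arc because of the factor $\omega=1$, and it has no zero on the torus by~\eqref{eq:gap}.
\end{proof}

\section{Random walks with a prescribed invariant measure}\label{sec:construction}

In this section $d\ge3$, and $K$ is an integer with $|s_j|\le K$ for all steps $s$ and all $j$.

We call a probability measure $\nu$ on $[0,\frac12]$ \emph{self-similar} if
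\begin{equation}\label{eq:nu}
\int g\,d\nu=\pi_0g(\tau_0)+\sum_{k=1}^r\pi_k\int g(a_k+b_k\tau)\,\nu(d\tau)
\end{equation}
for all continuous $g$. Here $\tau_0\in[0,\frac12]$, $a_k\ge0$, $b_k>0$ and $a_k+b_k<\frac12$, and the numbers $\pi_0\ge0$ and $\pi_1,\dots,\pi_r>0$ have sum one. Examples are the uniform distribution on $[0,\frac1{10}]$, the Cantor distribution on that interval, and the measure $\nu_*$ with mass $2^{-k}$ at $3^{-k}$ for $k\ge1$.

\begin{theorem}\label{thm:construction}
Let $d\ge3$, let $z(\cdot)$ be an admissible arc for the interior law $p$, and let $\nu$ be self-similar. For every small $\delta>0$ there is a random walk with interior law $p$ and irreducible induced chains whose invariant measure satisfies
\begin{equation}\label{eq:target}
m(n+L_0\one)=\sum_{i=1}^d\bigl(z^{(i)}\bigr)^n+\varepsilon\int z(\delta\tau)^n\,\nu(d\tau),\qquad n\ge K\one,
\end{equation}
for some $L_0\in\N$, $\varepsilon>0$ and $z^{(1)},\dots,z^{(d)}\in Q^+_U$. If $\nu=\nu_*$, then $m$ is a sum of geometric terms on every cell.
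\end{theorem}

The characterization announced in the introduction follows at once.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and let $p$ be an interior law whose drift has no zero component. The following are equivalent.
\begin{enumerate}
\item Some component of the drift is negative.
\item The set $Q^+_U$ is non-empty.
\item Some random walk with interior law $p$ has an invariant measure that is an infinite sum of geometric terms in the interior.
\end{enumerate}
Suppose that these hold, and let $z^*\in Q^+_U$ be regular. Then the walk can be chosen so that all coefficients are positive and $\Gamma$ consists of $d$ points together with a sequence converging to $z^*$, no two members of which share a coordinate.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:onQ} shows that 1 and 2 are equivalent and follow from 3. If they hold, apply Lemma~\ref{lem:arc} after renumbering the coordinates, and then Theorem~\ref{thm:construction} with $\nu=\nu_*$. The sequence is $z(\delta3^{-k})$, and for small $\delta$ each of its coordinates is strictly monotone.
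\end{proof}

We prove Theorem~\ref{thm:construction} in three stages. First we obtain the boundary values of the integral in~\eqref{eq:target} from stable recursions with signed coefficients. Next we convert such recursions into non-negative transition rates. Then we assemble the walk.

\subsection{Recursions on a face}

Put $\ell=d-1\ge2$ and fix $w\in(0,1)^\ell$. A function of $n$ is \emph{plain} if it equals $w^n$ times a homogeneous function. In particular, finitely supported functions are plain. A real homogeneous matrix $A$ on $\Lambda\times\N^\ell$ is \emph{contracting} if there are weights $\kappa(\lambda)>0$ such that, with $h(\lambda,n)=\kappa(\lambda)w^n$,
\begin{equation}\label{eq:contracting}
\sum_{x'}|A(x,x')|<1,\qquad \sum_{x'}h(x')|A(x',x)|<h(x)\qquad\text{for all }x.
\end{equation}
By homogeneity these are finitely many strict inequalities. The first implies that $y=b+yA$ has a unique summable solution for each summable $b$, namely $y=\sum_kbA^k$.

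Let $\G(w)$ be the set of all components $y(\lambda,\cdot)$ of such solutions, with $A$ contracting and $b$ plain. A function of fewer than $\ell$ indices is regarded as a function on $\N^\ell$ by assigning its indices to distinct axes and extending it by zero.

\begin{lemma}\label{lem:closure}
Let $y=b+yA$, with $y$ summable and $A$ contracting. Suppose that each component of $b$ is a finite sum of functions $gB$, with $g\in\G(w)$ and $B$ a homogeneous matrix. Then the components of $y$ belong to $\G(w)$.
\end{lemma}

\begin{proof}
Take the disjoint union of the systems that define the functions $g$. Add the labels of $A$, which will carry $\theta y$, and connect them to the old labels by the matrices $\theta B$. For small $\theta>0$ the strict inequalities~\eqref{eq:contracting} persist. Finally multiply the source by $1/\theta$.
\end{proof}

Taking $A=0$ shows that $\G(w)$ is a vector space that contains the plain functions and is closed under shifts and restriction to cells.

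\begin{lemma}\label{lem:recurrence}
Let $f$ be summable on $\N^k$, $k\le\ell$, let $I\subset\{1,\dots,k\}$, and let $N\ge1$. Suppose that
\[
f(n)=\sum_sc_sf(n+s)\quad\text{whenever $n_i\ge N$ for all $i\in I$},
\]
where the sum is finite, all arguments lie in $\N^k$, and $\sum_s|c_s|\max(1,w^s)<1$. If the sections of $f$ at $n_i=r$ belong to $\G(w)$ for all $i\in I$ and $r<N$, then $f\in\G(w)$.
\end{lemma}

\begin{proof}
Put $A(n+s,n)=c_s$ for those $n$ at which the recursion holds. This matrix is contracting. The difference $f-fA$ is the restriction of $f$ to the remaining $n$, so it is a finite sum of shifted and restricted sections. Apply Lemma~\ref{lem:closure}.
\end{proof}

For the rest of this section we write $z_j$ for the function $\tau\mapsto z_j(\delta\tau)$ on $[0,\frac12]$. Let $\mathcal{A}$ be the real algebra generated by the constants, the $z_j$ and the $1/(1-z_j)$. For $c\in\mathcal{A}$ and continuous functions $g_1,\dots,g_k$ from $[0,\frac12]$ to $[0,1)$, define the summable array
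\[
[g_1,\dots,g_k;c](n)=\int g_1^{n_1}\cdots g_k^{n_k}\,c\,d\nu .
\]

\begin{lemma}\label{lem:moments}
For every small $\delta$ there is $w_0<1$ such that $[(z_j)_{j\ne i};c]\in\G(w)$ for all $i$, all $c\in\mathcal{A}$ and all $w\in[w_0,1)^\ell$.
\end{lemma}

\begin{proof}
We use finitely many recursions, none of which depends on $c$. Each satisfies the required strict inequalities at $w=\one$. It therefore satisfies them for all $w$ near $\one$ and all assignments of indices to axes, and this determines $w_0$. Each claim below is proved for all such assignments at once.

\emph{Step 1: the sequence $S=[\tau;1]$ belongs to $\G(w)$.} For $i\ge0$ and $j\ge1$ put $Y_k(i,j)=2\pi_k\int\tau^i(a_k+b_k\tau)^j\,d\nu$. By~\eqref{eq:nu},
\begin{align*}
Y_k(i,1)&=2\pi_k\bigl(a_kS(i)+b_kS(i+1)\bigr),\\
Y_k(i,j+1)&=a_kY_k(i,j)+b_kY_k(i+1,j),\\
S(j)&=\pi_0\tau_0^j+\tfrac12\textstyle\sum_kY_k(0,j).
\end{align*}
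Place one copy of $(S(i))_{i\ge1}$ on each of two axes. These equations lead from the copy on the first axis, through the $Y_k$, to the copy on the second. Their mirror images, with new labels, lead back. The resulting system is homogeneous. Its source comes from $S(0)=1$ and from $\pi_0\tau_0^j$, which belongs to $\G(w)$ by Lemma~\ref{lem:recurrence}.

Each value of $S$ occurs on the right with total coefficient at most $2\sum_k\pi_k(a_k+b_k)<1$. Each value of $Y_k$ occurs with total coefficient at most $a_k+b_k+\frac12<1$. This is the first condition in~\eqref{eq:contracting}. The second holds at $w=\one$ with weight $1$ for $S$ and weight $\pi_k$ for $Y_k$. So Lemma~\ref{lem:closure} applies.

\emph{Step 2: adding an index.} Suppose that $[g_1,\dots,g_k;c]\in\G(w)$ with $k<\ell$. Let $\eta$ satisfy $\eta=\sum_{a,b\ge0}c_{ab}\,g_1^a\eta^b$, a finite sum with $\sum|c_{ab}|<1$. Then $f=[g_1,\dots,g_k,\eta;c]$ satisfies
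\[
f(n)=\sum_{a,b}c_{ab}\,f\bigl(n+ae_1+(b-1)e_{k+1}\bigr),\qquad n_{k+1}\ge1 .
\]
For $w$ near $\one$, Lemma~\ref{lem:recurrence} gives $f\in\G(w)$. An index can also be dropped, by setting it to zero.

\emph{Step 3: $[\tau;c]\in\G(w)$ for all $c\in\mathcal{A}$.} Let $\zeta(x)$ be one of the $2d$ functions $z_j(x)$ and $1/(1-z_j(x))$. By Definition~\ref{def:arc}(a), $y=\zeta(x)-\zeta(0)$ satisfies a polynomial equation
\[
y=\zeta'(0)x+(\text{terms of degree at least two in $x,y$}),\qquad \zeta'(0)\ne0 .
\]
Substitute $x=\delta\tau$ and $y=4\zeta'(0)\delta\eta$. We obtain $\eta=\tau/4+\cdots$, where the remaining coefficients are $O(\delta)$. For small $\delta$ this equation has the form required in Step~2, and $0<\eta<1$ for $0<\tau\le\frac12$.

Hence $[\tau;c]\in\G(w)$ implies $[\tau,\eta;c]\in\G(w)$. The section of this array at $n_2=1$ is $[\tau;\eta c]$. The $2d$ functions $\eta$ generate $\mathcal{A}$, so the claim follows from Step~1.

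\emph{Step 4: $[(z_j)_{j\in J};c]\in\G(w)$ if $|J|=\ell-1$.} Let $\eta_j$ be the function attached to $z_j$ in Step~3. Start from $[\tau;c]$, add the indices $\eta_j$ for $j\in J$, and drop $\tau$. We have
\[
z_j(\delta\tau)=z_j(0)+4z_j'(0)\delta\,\eta_j(\tau),\qquad z_j(0)+4|z_j'(0)|\delta<1 .
\]
So for each $j\in J$ in turn we can add $z_j$ and drop $\eta_j$. At no time are there more than $\ell$ indices.

\emph{Step 5: the last index.} The function $1/D_i$ is smooth on the unit torus, so its Fourier series converges absolutely. A long partial sum $B_i$ is a real Laurent polynomial, not involving $z_i$, such that $1-B_iD_i=\sum_sc_sz^s$ has $\sum_s|c_s|<1$. On the arc this Laurent polynomial equals $1$. Hence $f=[(z_j)_{j\ne i};c]$ satisfies $f(n)=\sum_sc_sf(n+s)$ when all indices are large. Its section at $n_k=r$ is $[(z_j)_{j\ne i,k};z_k^rc]$, which belongs to $\G(w)$ by Step~4. Lemma~\ref{lem:recurrence} completes the proof.
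\end{proof}

\subsection{From recursions to transition rates}

We now specify a positive measure and non-negative homogeneous rates together. The \emph{flow} along a transition is its rate times the measure of the state that it leaves. A state is \emph{balanced} if its inflow equals its outflow.

Take a copy of $\N^\ell$ with measure $w^n$, called the \emph{reservoir}. A \emph{device} consists of finitely many further copies of $\N^\ell$, with a positive summable measure and homogeneous rates, such that the following conditions hold.
\begin{itemize}
\item Every state of the device is balanced and receives a positive flow from the reservoir state at the same position.
\item Flow leaves the device either to the reservoir state at the same position or through \emph{outlets}, whose destinations are chosen later. Every state has a positive rate of leaving the device.
\item Apart from the outlets, the net flow from the device to the reservoir is a plain function of the position.
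\end{itemize}
A device can be scaled by multiplying its measure and the rates that feed it by a positive constant.

\begin{lemma}\label{lem:device}
\begin{enumerate}
\item[(a)] For $g\in\G(w)$ and every small $\varepsilon>0$ there is a device with two outlets, whose flows at position $n$ are $w^n+\varepsilon g(n)$ and $w^n-\varepsilon g(n)$.
\item[(b)] Let $v$ arise from $w$ by lowering one coordinate to $v_j\in(0,w_j)$. Then $v^n\in\G(w)$, and for every $\theta>0$ there is a device with one outlet, whose flow is $v^n+\theta w^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g=y(\lambda_0,\cdot)$, where $y=b+yA$ with $b$ plain and $A$ contracting. The function $\sigma=h-h|A|$ is plain and strictly positive, so $|b|\le C\sigma$ for some $C$. Hence $|y|\le C\sum_k\sigma|A|^k\le Ch$. Take $\varepsilon<1/C$.

Use two states $(x,+)$ and $(x,-)$ for each $x$, with measure $h(x)\pm\varepsilon y(x)$ and total outgoing rate one. Move from $x$ to $x'$ at rate $|A(x,x')|$, keeping the sign if $A(x,x')>0$ and changing it otherwise. The resulting inflow to $(x,\pm)$ is $(h|A|)(x)\pm\varepsilon(yA)(x)$. So this state is balanced by the positive plain flow $\sigma(x)\pm\varepsilon b(x)$ from the reservoir.

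The unused rate $1-\sum_{x'}|A(x,x')|$ exceeds some $\beta>0$ for all $x$. At the label $\lambda_0$, assign rate $\beta$ to an outlet, with one outlet for each sign. Send all other unused rate to the reservoir. This rate is the same for both signs, so the terms $\pm\varepsilon y$ cancel in the returned flow. Scaling by $1/(\beta\kappa(\lambda_0))$ gives the claim.

(b) The first claim follows from Lemma~\ref{lem:recurrence}, since $v^n=v_jv^{n-e_j}$ and $v^n=w^n$ for $n_j=0$. For the second, take one copy of $\N^\ell$ with measure $v^n+\theta w^n$, rate $v_j$ from $n$ to $n+e_j$, and outlet rate $1-v_j$. The flow needed from the reservoir is $(1+\theta)w^n$ if $n_j=0$ and $\theta(1-v_j/w_j)w^n$ otherwise. Scale by $1/(1-v_j)$.
\end{proof}

\subsection{Assembling the random walk}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Fix a small $\delta$, and take $w_0$ from Lemma~\ref{lem:moments}. Define $w\in U$ by raising the coordinates of $z(0)$ to a common positive power less than one, so small that $w\ge w_0\one$. By strict convexity $P(w)<1$. Let $z^{(i)}\in Q^+_U$ be obtained by lowering the $i$th coordinate of $w$ until $P=1$. For $n\in\N^d$ let $m_0(n)$ denote the right-hand side of~\eqref{eq:target}, with $\varepsilon$ still to be chosen.

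We first work on an auxiliary state space. It contains the \emph{main states} $n\in\N^d$, with measure $m_0(n)$. It also contains the \emph{reservoir states} $(*,n)$ for $\min_jn_j=0$, with measure $w^n$. Finitely many devices will be attached to the faces $\{n_i=0\}$ of the reservoir. On that face we apply the preceding lemmas with $(w_j)_{j\ne i}$.

\emph{Step 1: the main states $n\ge K\one$.} From each main state $n$, make the step $s$ at rate $p_s$ if $n+s\ge K\one$. If not, then some $n_j<2K$. In that case redirect the transition to $(*,\hat n)$, where $\hat n$ is $n$ with all coordinates below $2K$ replaced by zero. Every main state has total outgoing rate one. All terms of $m_0$ lie in $Q^+$, so the states $n\ge K\one$ are balanced.

\emph{Step 2: the other main states.} Each of these has no inflow so far and needs the inflow $m_0(n)$. Fix $i$ and $r<K$, and let a prime denote deletion of the $i$th coordinate. On the hyperplane $n_i=r$,
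\[
m_0(n)=\beta_i(w')^{n'}+\sum_{j\ne i}\beta_j\bigl(z^{(j)\prime}\bigr)^{n'}+\varepsilon\,[(z_j)_{j\ne i};z_i^r](n'),
\]
with constants $\beta_j>0$. Choose $\theta>0$ such that $\beta=\beta_i-\theta\sum_{j\ne i}\beta_j>0$. Lemma~\ref{lem:device}(b) provides outlets with flows
\[
\beta_j\Bigl(\bigl(z^{(j)\prime}\bigr)^{n'}+\theta(w')^{n'}\Bigr),\qquad j\ne i.
\]
For small $\varepsilon$, Lemmas~\ref{lem:moments} and~\ref{lem:device}(a) provide an outlet with flow
\[
\beta(w')^{n'}+\varepsilon\,[(z_j)_{j\ne i};z_i^r](n').
\]
These flows add up to $m_0(n)$. Send them to the main state $n$ if $i$ is the first index with $n_i<K$. Send all other outlet flow to the reservoir state at the same position. One value of $\varepsilon$ serves for all pairs $(i,r)$. Now every state outside the reservoir is balanced.

\emph{Step 3: the reservoir.} Let $\Delta(n)$ be the inflow minus the outflow at $(*,n)$. It is the sum of a plain function and finitely many functions of the forms
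\begin{equation}\label{eq:excess}
1_C(n)\int c\,z^n\,d\nu\quad(c\in\mathcal{A})\qquad\text{and}\qquad c\,1_C(n)\bigl(z^{(j)}\bigr)^n\quad(c\in\R),
\end{equation}
where $C$ is a cell contained in a face.

Consider one of these functions, and suppose that $C$ has a free coordinate $k$. Let $g$ be the same function with $c$ divided by $1-z_k$, respectively by $1-z^{(j)}_k$. Transferring the amount $g(n)$ from $n$ to $n-e_k$, for every $n\in C$, cancels the function on $C$. It leaves a function of the form~\eqref{eq:excess} on a cell with one free coordinate fewer.

To realize this transfer, use Lemmas~\ref{lem:moments} and~\ref{lem:device} to attach a device with outlet flows $Bw^n+g(n)$ and $Bw^n-g(n)$, where $B$ is large. For $n\in C$ send the first to $(*,n-e_k)$, and send all other outlet flow to $(*,n)$. The effect on $\Delta$ is the required transfer plus a plain function. After finitely many such operations $\Delta$ is plain.

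Treat the plain function in the same way, cell by cell. The transfers are now plain themselves. They are realized by homogeneous rates between reservoir states, directed according to their sign. This leaves a finitely supported $\Delta$. Its sum is zero, because the total flow is finite and all other states are balanced. Flows along finitely many paths in the reservoir remove it. Now every state is balanced.

\emph{Step 4: embedding in $\N^d$.} Number the copies of $\N^\ell$ used in all the devices by $1,\dots,L_0-1$. Identify the auxiliary states with points $x\in\N^d$ as follows.
\begin{itemize}
\item The main state $n$ becomes $x=n+L_0\one$.
\item Position $n$ in copy $\lambda$, attached to the face $n_i=0$, becomes the point with $x_i=\lambda$ and $x_j=n_j+L_0$ for $j\ne i$.
\item The state $(*,n)$ becomes the point with $x_j=0$ if $n_j=0$ and $x_j=n_j+L_0$ otherwise.
\end{itemize}
This map is injective, and the rates remain homogeneous. Add the unused points $x$ to the reservoir, with measure $w^x$. Between any two reservoir points with $\max_j|x_j-y_j|\le L_0$, including $x=y$, add the flow $\min(w^x,w^y)$ in both directions. This preserves balance and homogeneity.

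Divide the rates out of each state by their sum, and multiply the measure of that state by the same sum. We obtain a homogeneous stochastic matrix with a finite invariant measure $m$. Main states have total rate one. Hence the interior law is $p$, and~\eqref{eq:target} holds.

\emph{Step 5: irreducibility.} The reservoir contains all points with a zero coordinate and lies within distance $L_0$ of them. So its states communicate. Each device state is reached from the reservoir, and each main state treated in Step~2 is reached from a device. Fix a coordinate $j$. Every other main state is reached from one treated in Step~2 by repeating a step with $s_j>0$. Conversely, every device state leads to the reservoir or to a main state, and every main state leads to the reservoir by repeating a step with $s_j<0$.

The walk is therefore irreducible. The same argument with $j\in J$ applies to the induced chain on $\N^J$. The walk is aperiodic because of the loops in the reservoir, and positive recurrent because $m$ is finite.

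Finally, every label used above carries a finite combination of product forms and of the moment arrays in the proof of Lemma~\ref{lem:moments}, shifted and restricted to cells. For $\nu=\nu_*$ these arrays are absolutely convergent sums of geometric terms with ratios in $(0,1)$. So $m$ is such a sum on every cell, once the threshold is large enough.
\end{proof}

\section{Constraints on invariant measures and random walks}\label{sec:constraints}

We turn to the conditions of~\cite{CBG} that do extend to our model. In this section $K$ bounds all jumps of the walk, including those in the boundary layers.

\subsection{Constraints on random walks in the quarter-plane}

The next theorem shows that boundary layers alone do not account for Theorem~\ref{thm:main}. We eliminate the layers and then use a pairing of terms like that of~\cite{CBG}.

\begin{theorem}\label{thm:plane}
Let $d=2$ and $M_1M_2\ne0$. If $m$ is an infinite sum of geometric terms in the interior, then there are $a_1,a_2>0$ such that $a_1s_1+a_2s_2\le0$ for all steps $s$.
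\end{theorem}

\begin{proof}
Suppose that the convex set $\{u\le0:E(u)\le1\}$ is unbounded. Then it has a recession direction $-a$ with $a\ge0$, $a\ne0$, and $a\cdot s\le0$ for all steps. Assumption~1 gives $a_1,a_2>0$. So we may assume that $Q^+\cap(0,1]^2$ is compact, and we derive a contradiction.

Let $T_{jk}(x)=\sum_tx^{-t}q_{jk}(t)$, where $q_{jk}(t)$ is the probability of a transition from $(i,j)$ to $(i+t,k)$ for large $i$. Then $T(1)$ is the matrix of an induced chain. Let $I=\{j\ge L\}$, and let $B$ be the set of $j<L$ from which this chain can reach $I$. The other rows $j<L$ have no transitions to $B\cup I$. The determinant $D(x)=\det(\mathrm{Id}-T_{BB}(x))$ satisfies $D(1)\ne0$. Define
\[
(c_j(x))_{j\in I}=T_{IL}+T_{IB}(\mathrm{Id}-T_{BB})^{-1}T_{BL},\qquad
H(x,y)=D(x)\Bigl(y^L-\sum_{j\in I}c_j(x)y^j\Bigr).
\]
Then $H$ is a Laurent polynomial.

Read $x$ as the shift $i\mapsto i+1$, and eliminate the rows in $B$ from the balance equations of the rows $B\cup\{L\}$. This gives $\sum_z\alpha(z)H(z)z_1^i=0$ for large $i$. By uniqueness of moments,
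\begin{equation}\label{eq:pair}
\sum_{z\in\Gamma:\,z_1=\rho}\alpha(z)H(z)=0\qquad\text{for every }\rho .
\end{equation}
All $c_j(1)$ are non-negative, and a downward step makes one with $j>L$ positive. Hence $H(1,y)$ has at most one positive zero. But $Q^+$ has two points with $z_1=1$, since $M_2\ne0$. So $H$ does not vanish identically on the connected analytic curve $Q^+$, and it has finitely many zeros in $Q^+\cap(0,1]^2$.

Consider the two continuous involutions of $Q^+$ that exchange the points on a vertical and on a horizontal line. By~\eqref{eq:pair} and its counterpart for the other axis, each maps all but finitely many points of $\Gamma$ into $\Gamma$. So both preserve the set of accumulation points of $\Gamma$, which is compact and non-empty.

Take an accumulation point that maximizes $z_1z_2$, and put $u=\log z\le0$. Neither involution increases a coordinate of this point, so $\nabla E(u)\ge0$. If $u\ne0$, then strict convexity gives
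\[
0=E(0)-E(u)>-\nabla E(u)\cdot u\ge0,
\]
which is impossible. So $u=0$, and both components of $\nabla E(0)=-M$ are positive. Then $P<1$ at all points of $U$ near $(1,1)$, and $\Gamma$ cannot accumulate there.
\end{proof}

\subsection{Constraints on the coefficients}

\begin{theorem}\label{thm:positive}
Let $d\ge1$ and let all induced chains be irreducible. Suppose that
\[
m(n)=\int_Uz^n\,\mu(dz)\qquad\text{for all }n\in\N^d,
\]
with $\mu$ a positive measure. Then $\mu$ is concentrated at one point. In particular, if $m$ is a sum of at least two geometric terms on $\N^d$, then some coefficient is negative.
\end{theorem}

The idea is that the geometric mean of several terms yields a Lyapunov function. This forces $m$ to decay faster than some of its own terms.

\begin{proof}
Let $D$ be the set of $k$ for which $z_k$ is not $\mu$-almost everywhere constant, and suppose that $D\ne\emptyset$.

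\emph{Step 1: invariant measures of the local walks.} For a proper subset $J$, disintegrate $\mu$ with respect to the coordinates outside $J$, and put
\[
F^J_z(n)=\int\zeta^n\,\mu(d\zeta\mid\zeta_{J^c}=z_{J^c}),\qquad n\in\N^J\times\mathbb{Z}^{J^c}.
\]
This function is positive, and $F^J_z(n+e_k)=z_kF^J_z(n)$ for $k\notin J$. Fix $n_J$, and apply uniqueness of moments in the variables $z_{J^c}$ to the balance equations of $m$ for large $n_{J^c}$. It follows that, for $\mu$-almost every $z$ and every $J$, the measure $F^J_z$ is invariant for the local walk.

Choose finitely many such points $z^{(1)},\dots,z^{(r)}$ in the support of $\mu$, so that for each $k\in D$ their $k$th coordinates are not all equal. Put $\bar u=\frac1r\sum_a\log z^{(a)}$. Define a matrix on $\N^J$ by
\[
T_J(x,y)=\sum_{s:\,s_J=y-x}p^J(x,s)\,e^{-\bar u\cdot s},
\]
where $p^J(x,s)$ is the probability that the local walk makes the jump $s$ when $n_J=x$. The row sums of $T_J^t$ are the expectations of $e^{-\bar u\cdot(X_t-X_0)}$ for the local walk $X$. Write $\|\cdot\|$ for the supremum of the row sums.

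\emph{Step 2: if $D\not\subset J$, then $G_J=\sum_{t\ge0}T_J^t$ has finite entries.} Let $\bar F$ be the geometric mean of the measures $F^J_{z^{(a)}}$. By H\"older's inequality, its inflow at each state of the local walk is at most its value there.

If equality held at all states, then all ratios $F^J_{z^{(a)}}/F^J_{z^{(b)}}$ would be unchanged by every transition. Take $k\in D\setminus J$. The steps span $\R^d$, so a positive multiple of $e_k$ is a difference of two sums of steps. Following these two sequences of steps from a state deep in the interior would give $z^{(a)}_k=z^{(b)}_k$ for all $a,b$. This is a contradiction.

Thus $\phi(x)=\bar F(x,0)e^{-\bar u_J\cdot x}$ satisfies $\phi T_J\le\phi$, with strict inequality at some $x_0$. Since $(\phi-\phi T_J)G_J\le\phi$, the entries in row $x_0$ of $G_J$ are finite. By irreducibility all entries are finite.

\emph{Step 3: if $D\not\subset J$, then $\|T_J^t\|\to0$.} We use induction on $|J|$. For $J=\emptyset$ the matrix is a scalar, and the claim is Step~2. Otherwise choose $t_0$ such that $\|T_{J\setminus\{j\}}^{t_0}\|\le\frac12$ for all $j\in J$. Let $B$ be the finite set of $x\in\N^J$ with all $x_j<L+Kt_0$. From a state outside $B$, some coordinate stays at least $L$ for $t_0$ transitions. Hence $T_J^{t_0}1\le\frac12$ outside $B$.

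The function $g=\sum_{t<t_0}T_J^t1$ is bounded and at least $1$, and for some constant $C$,
\[
T_Jg\le g-\tfrac12+C1_B .
\]
Iterating gives $\frac12G_J1\le g+C\,G_J1_B$. The same inequality shows that the paths from $x$ up to their first visit to $B$ have total weight at most $g(x)$. So $G_J1_B$ is bounded, by Step~2. Therefore $1\le G_J1\le C'$ for some $C'$. Now
\[
T_JG_J1=G_J1-1\le(1-1/C')\,G_J1,
\]
which proves the claim.

\emph{Step 4: exponential moments of $m$.} Choose $t$ such that $\|T_J^t\|\le\frac12$ whenever $J$ is the complement of one element of $D$. Let $\Pi$ be the $t$-step transition matrix of the random walk. For $0<\beta<1$ put
\[
V(n)=e^{-\beta\bar u\cdot n},\qquad S=\{n:n_k<L+Kt\text{ for all }k\in D\}.
\]
Jensen's inequality and the bound on the jumps give $\Pi V\le\gamma V+C\,V1_S$, with $\gamma=2^{-\beta}$.

Write $m[f]=\sum_nm(n)f(n)$. We have $m[V1_S]<\infty$, because $m(n)\le m(0)\prod_{k\notin D}e^{\bar u_kn_k}$ and $\beta<1$. Iterate the inequality $N$ times and use the invariance of $m$. For every constant $R$ this gives
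\[
m[\min(V,R)]\le m[\min(\gamma^NV,R)]+\frac{C}{1-\gamma}\,m[V1_S].
\]
Letting $N\to\infty$ and then $R\to\infty$ yields $m[V]<\infty$.

Restrict this sum to the $k$th axis. Since $\mu$ is positive, it follows that $\log z_k\le\beta\bar u_k$ on the support of $\mu$. Let $\beta\to1$. Then each $\log z^{(a)}_k$ is at most the average of these $r$ numbers, so they are all equal. For $k\in D$ this contradicts the choice of the points.
\end{proof}

The walks of Theorem~\ref{thm:construction} have irreducible induced chains. So in Theorem~\ref{thm:positive} it is not enough that the representation holds in the interior.

\section{Example: three parallel queues}\label{sec:example}

Consider three queues that behave as independent $M/M/1$ queues with load $\frac13$ whenever all of them are long. After uniformization, $p_{e_j}=\frac1{12}$ and $p_{-e_j}=\frac14$. Every coordinate plane has steps to the north and to the east, so the condition of~\cite{HAWZ} fails in each of them.

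The equations
\begin{equation}\label{eq:example}
\sum_{j=1}^3\Bigl(3z_j+\frac1{z_j}\Bigr)=12,\qquad (2z_1-1)(3z_2-2)=\frac13
\end{equation}
define an arc in $Q^+_U$ through $z^*=(\frac13,\frac13,\frac13)$, with parameter $x=z_1-\frac13$ and tangent $(1,-2,1)$. Condition (a) of Definition~\ref{def:arc} holds because $z^*$ is regular.

To check (b), note that $|P(z)|<1$ if one coordinate has modulus in $(\frac13,1)$ and the others have modulus one. By the second equation in~\eqref{eq:example}, $|z_1|=1$ implies $\frac59\le|z_2|\le\frac79$, and $|z_2|=1$ implies $\frac13<|z_1|\le\frac23$. So that equation provides $D_3$. Using it to eliminate $z_1$ or $z_2$ from the first equation provides $D_1$ and $D_2$.

By Theorem~\ref{thm:construction}, the transitions can be changed in the states where some queue is below a threshold so that, in all other states,
\[
m(n)=\sum_{i=1}^3\alpha_i\bigl(z^{(i)}\bigr)^n+\sum_{k=1}^\infty\beta_k\,z(\delta3^{-k})^n,\qquad \alpha_i,\beta_k>0 .
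\]
Another choice of these transitions replaces the series by an integral over a Cantor set on the curve~\eqref{eq:example}. For two such queues, Theorem~\ref{thm:plane} shows that no choice gives an infinite sum.

\section{Conclusion}\label{sec:conclusion}

We have studied walks with bounded jumps and boundary layers of finite width, under Assumption~1. When no drift component vanishes, an infinite sum of geometric terms restricts the directions of the interior steps in dimension two and in no higher dimension. For $d\ge3$ it can be realized as soon as one geometric term in $U$ solves the interior balance equations. The need for a negative coefficient persists in every dimension, provided that the induced chains are irreducible and one formula holds at all states.

Our construction relies on the width of the boundary layers. It does not decide whether an infinite sum is possible in dimension three, for steps not contained in a half-space, if one signed formula must hold at all states or if only nearest-neighbour transitions are allowed at the boundary.

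\begin{thebibliography}{99}

\bibitem{AD} I.J.B.F. Adan and I. Dimitriou. A finite compensation procedure for a class of two-dimensional random walks. \emph{Indagationes Mathematicae} 34 (2023), 891--935.

\bibitem{AWZ} I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. A compensation approach for two-dimensional Markov processes. \emph{Advances in Applied Probability} 25 (1993).

\bibitem{BD} M.F. Barnsley and S. Demko. Iterated function systems and the global construction of fractals. \emph{Proceedings of the Royal Society of London A} 399 (1985).

\bibitem{BB} N. Bayer and R.J. Boucherie. On the structure of the space of geometric product-form models. \emph{Probability in the Engineering and Informational Sciences} 16 (2002).

\bibitem{CFGGT} G. Carinci, C. Franceschini, D. Gabrielli, C. Giardin\`a and D. Tsagkarogiannis. Solvable stationary non equilibrium states. \emph{Journal of Statistical Physics} 191 (2024).

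\bibitem{CBGfinite} Y. Chen, R.J. Boucherie and J. Goseling. The invariant measure of random walks in the quarter-plane: representation in geometric terms. arXiv:1207.5335, 2012.

\bibitem{CBG} Y. Chen, R.J. Boucherie and J. Goseling. Necessary conditions for the invariant measure of a random walk to be a sum of geometric terms. arXiv:1304.3316, 2013.

\bibitem{CBGbounds} Y. Chen, R.J. Boucherie and J. Goseling. Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218, 2015.

\bibitem{FMM} G. Fayolle, V.A. Malyshev and M.V. Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{FL} G.E. Forsythe and R.A. Leibler. Matrix inversion by a Monte Carlo method. \emph{Mathematical Tables and Other Aids to Computation} 4 (1950).

\bibitem{Gam} D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Mathematics of Operations Research} 27 (2002).

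\bibitem{HAWZ} G.J. van Houtum, I.J.B.F. Adan, J. Wessels and W.H.M. Zijm. The equilibrium distribution for a class of multi-dimensional random walks. Report, Eindhoven University of Technology, 1994.

\bibitem{IR} I. Ignatiouk-Robert. Large deviations for processes with discontinuous statistics. \emph{Annals of Probability} 33 (2005).

\bibitem{Tur} P. Turakainen. Generalized automata and stochastic languages. \emph{Proceedings of the American Mathematical Society} 21 (1969).

\end{thebibliography}
\end{document}
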